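# The Exact Price of Adaptation in Locally Private Nonparametric Classification with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric classification under local differential privacy (LDP), assisted by a public sample that obeys posterior drift. Ma and Yang (2024) attained the minimax rate up to logarithms when the smoothness and the relative signal exponent are known. Their data-driven classifier can lose a power of the sample size, and later work reduced the loss from adaptation to a polylogarithm. We determine this loss up to constants, for all sample sizes and privacy budgets. A non-interactive protocol must pay exactly one logarithm, and only in the privacy term. This remains true when the mechanism is designed after inspecting the public data. With two rounds the loss disappears, and one protocol attains the minimax rate for all exponents simultaneously. The results cover every choice of exponents that allows a non-constant Bayes rule, except for one boundary case in dimension one.

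## 1. Introduction

Under LDP, each data holder randomizes their record before releasing it (Duchi et al., 2018). The curator must therefore decide what to ask before seeing any private data. In nonparametric classification, the main decision is the resolution of the query, and the right resolution depends on unknown properties of the distribution.

Ma and Yang (2024) considered this problem with $n_P$ private and $n_Q$ public samples in dimension $d$. Their model has a smoothness $\alpha$, a margin exponent $\beta$ and a relative signal exponent $\gamma$. Write

$$\Psi(x,y)=\Big(1+x+y^{\frac{2\alpha+2d}{2\gamma\alpha+d}}\Big)^{-\frac{\alpha(1+\beta)}{2\alpha+2d}},\qquad n=n_P+n_Q .$$

Their main theorem gives excess risk $\Psi(n_P\varepsilon^2/\log n,\ n_Q/\log n)$ for a tree whose depth and weights are set using $\alpha$ and $\gamma$. Their pruned tree needs neither exponent but can be polynomially slower. Auddy et al. (2026) later obtained adaptation up to polylogarithmic factors under approximate privacy. This leaves three questions.

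*1. What rate can a non-interactive protocol attain when the exponents are unknown?*

*2. Can the public sample be used to tune the privacy mechanism?*

*3. Can interaction remove the cost of adaptation?*

We answer them as follows, stating the rates here for $\varepsilon\le1$.

- We construct a non-interactive classifier, the *evidence tree*, with excess risk $\Psi\big(n_P\varepsilon^2/\log(e+n_P\varepsilon^2),\ n_Q\big)$ with high probability (Theorem 2). Without knowing the exponents, it does at least as well as the optimally tuned tree of Ma and Yang. It does better by a logarithmic factor when the public data dominate.
- We show that the remaining logarithm is necessary (Theorem 1). The bound allows the mechanism to depend arbitrarily on the public sample. When the private data dominate by a polynomial factor, it holds even if $\beta$ and $\gamma$ are known and $\alpha$ lies in an arbitrarily short interval.
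- We give a two-round protocol with excess risk $\Psi(n_P\varepsilon^2,n_Q)$, the minimax rate, again without knowing the exponents (Theorem 3). Two rounds are therefore necessary and sufficient for adaptation at constant cost.

Section 2 reviews earlier work. Section 3 defines the evidence tree, and Section 4 gives the lower bounds and the one-round upper bound. Section 5 treats two rounds, and Section 6 discusses limitations. The theorems are proved in Appendix A.

## 2. Related Work

### 2.1 Learning with Public or Source Data

Cai and Wei (2021) introduced the relative signal exponent and found the non-private minimax rate under posterior drift. Their adaptive classifier, like that of Reeve et al. (2021), loses logarithmic factors. Our model and assumptions are those of Ma and Yang (2024), who added the LDP constraint.

The evidence tree uses standardized local label averages, as Cai and Wei do. It combines them with a charge per node, in the tradition of cost-complexity pruning (Breiman et al., 1984) and dyadic decision trees (Scott and Nowak, 2006).

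### 2.2 Locally Private Classification

Berrett and Butucea (2019) found the minimax rate for $\varepsilon\le1$, known smoothness and no public data. Auddy et al. (2026) treat posterior drift across servers with $(\varepsilon,\delta)$ constraints. Theirs is the closest adaptive result, and it is optimal up to a polylogarithm.

Our mechanism is a signed form of optimized unary encoding (Wang et al., 2017). The effective sample size $n_P(e^\varepsilon-1)^2e^{-\varepsilon}$ is familiar from discrete distribution estimation (Ye and Barg, 2018).

### 2.3 Private Adaptation

Butucea et al. (2020) gave adaptive LDP density estimators with logarithmic losses. Cai et al. (2025) proved that a logarithmic loss is unavoidable in federated density estimation, and also gave lower bounds for sequential protocols. Their work is the precedent for Theorem 1, but it concerns neither classification nor public data.

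Our lower bound uses two known tools. One is the bound on the total information that a private channel carries about orthogonal perturbations (Duchi et al., 2018; Acharya et al., 2023). The other is moment matching (Lepski et al., 1999), which we use to hide the resolution from the public sample. Our two-round protocol uses a further observation of Lepski et al.: even powers of a signal can be estimated more accurately than the signal itself.

## 3. The Evidence Tree

### 3.1 Problem Setting

Let $\mathrm P$ and $\mathrm Q$ be distributions on $\mathcal X\times\{-1,1\}$, where $\mathcal X=[0,1]^d$, with a common marginal $\mu$. Put $g(x)=\mathbb E_{\mathrm P}[Y\mid X=x]$ and $g_Q(x)=\mathbb E_{\mathrm Q}[Y\mid X=x]$. The Bayes rule is $f^*=\operatorname{sign}g$, with $\operatorname{sign}0=1$. The excess risk of a classifier $f$ is

$$\mathcal E(f)=\int|g|\,\mathbf 1\{f\ne f^*\}\,d\mu=\frac12\int(f^*-f)\,g\,d\mu .$$

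There are $n_P\ge1$ users with one sample from $\mathrm P$ each, and a public set $D^Q$ of $n_Q\ge0$ samples from $\mathrm Q$. All samples are independent.

**Definition 1.** A channel $\mathrm R$ into a standard Borel space is *$\varepsilon$-LDP* if $\mathrm R(S\mid x,y)\le e^\varepsilon\mathrm R(S\mid x',y')$ for all events $S$ and all inputs. In a *sequentially interactive* protocol, each user sends one message through an $\varepsilon$-LDP channel. The channel may depend on $D^Q$, a shared random seed and earlier messages. In a *non-interactive* protocol, it may depend only on $D^Q$ and the seed. The classifier is computed from $D^Q$, the seed and the messages.

We write $u_+=u\vee0$. The symbol $|\cdot|$ denotes the volume of a region or the size of a finite set.

### 3.2 Partition and Privacy Mechanism

Split $\mathcal X$ at midpoints, cycling through the coordinates. The partition $\pi_k$ at depth $k$ has $2^k$ cells, each of volume $2^{-k}$ and diameter at most $2\sqrt d\,2^{-k/d}$.

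On input $(x,y)$, the mechanism $\mathrm M_k$ releases independent entries $Z_B\in\{-1,0,1\}$ for $B\in\pi_k$, with

$$
\begin{aligned}
&\mathbb P(Z_B=y)=\tfrac12,\qquad \mathbb P(Z_B=-y)=\tfrac12e^{-\varepsilon}&&\text{if }x\in B,\\
&\mathbb P(Z_B=1)=\mathbb P(Z_B=-1)=(1+e^\varepsilon)^{-1}&&\text{if }x\notin B .
\end{aligned}
$$

The entry of the cell $B(x)$ that contains $x$ is called *genuine*, and the others are *decoys*. Put

$$\rho=\frac{1-e^{-\varepsilon}}2,\qquad N=n_P\frac{(e^\varepsilon-1)^2}{e^\varepsilon}=4n_P\rho^2e^\varepsilon,\qquad \Lambda=\log(e+N).$$

Then $\mathbb EZ_B=\rho\,y\,\mathbf 1\{x\in B\}$.

**Proposition 1.** *The mechanism $\mathrm M_k$ is $\varepsilon$-LDP.*

*Proof.* With respect to the law under which every entry is a decoy, the output has density $\frac12(1+e^{-\varepsilon})\exp(\varepsilon\mathbf 1\{Z_{B(x)}=y\})$. Two such densities have ratio at most $e^\varepsilon$. ∎

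### 3.3 The Classifier

Let $k_0=\lceil\varepsilon/\log2\rceil$, $k_1=\lfloor\frac12\log_2N\rfloor$ and $J=(k_1-k_0)_+$. Assign $\lceil n_P/2\rceil$ users to $\mathrm M_{k_0}$. For each $k_0<k\le k_1$, assign $\lfloor n_P/(2J)\rfloor$ other users to $\mathrm M_k$. Since $N\le n_Pe^\varepsilon$, we have $2J\le\log_2n_P$. Hence each of these groups has at least $n_P/(4J)\gtrsim n_P/\Lambda$ users.

A cell $B\in\pi_k$ receives two kinds of *votes*. Its public votes are the public labels whose features lie in $B$. Its private votes are the nonzero entries $Z_{B'}$, $B'\subseteq B$, of the users assigned to $\mathrm M_{k\vee k_0}$. With $0/0=0$, its score is

$$z_B=\frac{\text{sum of public votes}}{\sqrt{\text{number of public votes}}}+\frac{\text{sum of private votes}}{\sqrt{\text{number of private votes}}}.$$

Fix a constant $\kappa>0$ and the maximal depth $L=\lceil\log_2(n_P+n_Q)\rceil$. For $s=\pm1$, define the *evidence* that the label $s$ occurs in $B$ by

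$$W^s(B)=-\kappa+\max\big\{(sz_B)_+^2,\ W^s(B')_++W^s(B'')_+\big\},\tag{1}$$

where $B'$ and $B''$ are the children of $B$. At depth $L$, the second term of the maximum is omitted.

To classify $x$, descend from the root towards $x$. Stop at the first cell $B$ with $W^{+1}(B)\wedge W^{-1}(B)\le0$, or at depth $L$. Return a label with the larger evidence in $B$. We call this classifier $\hat f_1$.

The recursion charges an isolated sign change for the whole path that leads to it, whereas clustered sign changes share their path. This takes the place of the usual threshold of order $\sqrt{\log n}$.

## 4. Theoretical Results

### 4.1 Minimax and Adaptive Lower Bounds

Fix positive constants $c_L$, $C_M$, $C_S$ and $\underline c\le1\le\overline c$.

**Assumption 1.** For some $\alpha\in(0,1]$, we have $|g(x)-g(x')|\le c_L\|x-x'\|^\alpha$ for all $x,x'$. The density of $\mu$ lies in $[\underline c,\overline c]$ on $\mathcal X$.

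**Assumption 2.** For some $\beta\ge0$, we have $\mu(|g|\le t)\le C_Mt^\beta$ for all $t>0$.

**Assumption 3.** For some $\gamma>0$, we have $g\,g_Q\ge0$ and $|g_Q|\ge C_S|g|^\gamma$.

Let $\mathcal F_\vartheta$ be the class of pairs $(\mathrm P,\mathrm Q)$ that satisfy these assumptions with $\vartheta=(\alpha,\beta,\gamma)$.

If $g$ takes both signs, then every segment in some tube of parallel segments contains a zero of $g$. Hence $\mu(|g|\le t)\ge ct^{1/\alpha}$ for small $t$. A non-constant Bayes rule therefore requires $\alpha\beta\le1$; see Audibert and Tsybakov (2007).

Define

$$r(x)=\min\Big\{1,\ \ n_Q^{-\frac1{2\gamma\alpha+d}},\ \ n_P^{-\frac1{2\alpha+d}}\vee x^{-\frac1{2\alpha+2d}}\Big\},\qquad r_1=r(N/\Lambda),\qquad r_2=r(N).$$

For $\varepsilon\le1$, the quantities $r_1^{\alpha(1+\beta)}$ and $r_2^{\alpha(1+\beta)}$ have the orders of the two rates stated in the introduction. Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, never depend on $n_P$, $n_Q$, $\varepsilon$ or the distribution.

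**Theorem 1.** *Let $\Theta_0=[\alpha_-,\alpha_+]\times\{\beta\}\times[\gamma_-,\gamma_+]$, where $0<\alpha_-<\alpha_+\le1$, $\alpha_+\beta\le1$ and $0<\gamma_-<\gamma_+$. Suppose that $C_M$ exceeds a constant depending on $d$, $c_L$, $C_S$ and $\Theta_0$. For a protocol with output $\hat f$, write $\mathcal R_\vartheta=\sup_{\mathcal F_\vartheta}\mathbb E\,\mathcal E(\hat f)$.*

*(i) Every sequentially interactive protocol satisfies $\mathcal R_\vartheta\gtrsim r_2^{\alpha(1+\beta)}$ for each $\vartheta\in\Theta_0$.*

*(ii) Fix $\gamma\in[\gamma_-,\gamma_+]$ and $\delta>0$. There are constants $c,N_0>0$ with the following property. If $N\ge N_0$ and $n_Q\le N^{\frac{2\gamma\alpha_++d}{2\alpha_++2d}-\delta}$, then for every non-interactive protocol there is an $\alpha\in[\alpha_-,\alpha_+]$ with*

$$\mathcal R_{(\alpha,\beta,\gamma)}\ge c\,(N/\Lambda)^{-\frac{\alpha(1+\beta)}{2\alpha+2d}}.$$

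*(iii) For all $n_P$, $n_Q$ and $\varepsilon$, every non-interactive protocol satisfies*

$$\sup_{\vartheta\in\Theta_0}\ r_1^{-\alpha(1+\beta)}\,\mathcal R_\vartheta\gtrsim1 .$$

Part (i) is the benchmark for known exponents. We include a proof because we need it for all $\varepsilon$ and under Assumptions 1 and 2 exactly as stated. The usual hypotheses have $g=0$ on a set of large mass, and a density that vanishes on part of the cube.

Parts (ii) and (iii) give the price of adaptation. The main obstacle is that a public sample too weak for classification might still reveal the right resolution, since testing is easier than estimation. We construct public distributions for which it does not.

### 4.2 Convergence Rate of the Evidence Tree

Let $\Theta$ be a compact subset of $\{0<\alpha\le1,\ \beta\ge0,\ \gamma>0,\ \alpha\beta<d\}$. Fix a confidence exponent $K\ge2$, and set

$$b=1-\alpha\beta/d,\qquad\kappa=28(K+2)/\min_\Theta b .$$

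The protocols use $\Theta$ only through $\kappa$, and any larger constant also works. For $d\ge2$ and $\alpha\beta\le1$, one can always take $\kappa=56(K+2)$.

**Theorem 2.** *The evidence tree is a non-interactive $\varepsilon$-LDP protocol. There is a constant $C$ such that, for all $n_P$, $n_Q$, $\varepsilon$, all $\vartheta\in\Theta$ and all $(\mathrm P,\mathrm Q)\in\mathcal F_\vartheta$,*

$$\mathcal E(\hat f_1)\le C\,r_1^{\alpha(1+\beta)}$$

*with probability at least $1-Cr_1^{Kd}$. The same bound holds in expectation.*

By Theorem 1(iii), this is the optimal adaptive rate for one round. In the range of $\varepsilon$ considered by Ma and Yang, $r_1$ is bounded by a negative power of $n$. A large $K$ then recovers their confidence level $1-O(n^{-2})$.

## 5. Data-driven Depth Selection with Two Rounds

The logarithm in Theorem 2 comes from dividing the users among the depths. A second round can spend a constant fraction of the users on a single depth. That depth must be chosen from first-round estimates, which are too noisy to settle the choice cell by cell. We therefore pool high powers of these estimates over many cells.

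### 5.1 The Protocol

Put

$$\sigma=N^{-1/2},\quad M=e+N+n_Q,\quad\tau=\log^2M,\quad H=\tau^5,\quad p=2\big\lceil\sqrt{\log M}\big\rceil,\quad G=(6H)^p .$$

Suppose that a group of $n'$ users applies $\mathrm M_k$ to $(X,V)$, where $V\in\{-1,1\}$ is a function of $(X,Y)$. Then $(n'\rho)^{-1}\sum_iZ_{iB}$ is an unbiased estimate of $\mathbb E[V\mathbf 1\{X\in B\}]$. The choice $V=Y$ estimates $\theta_B=\int_Bg\,d\mu$, and $V=1$ estimates $\mu_B=\mu(B)$.

All groups below are disjoint. If $J=0$ or some group would be empty, the protocol returns the classifier of Step 1.

**Round one.**

1. Compute the evidence tree $\hat f_1$ from $D^Q$ and $\lceil n_P/3\rceil$ users.
2. For each $k_0<k\le k_1$, take $2p+1$ groups of $\lfloor n_P/(3J(2p+1))\rfloor$ users. Obtain estimates $\hat\theta^{(0)},\dots,\hat\theta^{(p)}$ and $\hat\mu^{(1)},\dots,\hat\mu^{(p)}$ on $\pi_k$. For $A\in\pi_{k-1}$ with children $B,B'$, and $1\le i\le p$, set
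$$\hat\Delta^{(i)}_A=\frac{2^k}\sigma\Big(\hat\theta^{(i)}_B\hat\mu^{(i)}_{B'}-\hat\theta^{(i)}_{B'}\hat\mu^{(i)}_B\Big),\qquad\tilde\theta_A=\hat\theta^{(0)}_B+\hat\theta^{(0)}_{B'}.$$
Let $S_m$ consist of the $m$ cells of $\pi_{k-1}$ with the smallest $|\tilde\theta_A|$, with ties broken in a fixed order.
3. Call the depth $k$ *active* if $\max_{A,i}|\hat\Delta_A^{(i)}|>2H$, or if for some $m$
$$\sum_{A\in S_m}\prod_{i=1}^p\hat\Delta_A^{(i)}>m+G\sqrt m .$$
Let $\hat k$ be the largest active depth, or $k_0$ if there is none.

**Round two.** Take three groups of $n''=\lfloor n_P/12\rfloor$ users, all at depth $\hat k$, and put $\bar\sigma=\sigma n_P/n''$.

4. The first group gives an estimate $\hat\theta$ of $\theta$. Let $\tilde f=\operatorname{sign}\hat\theta_B$ on each $B\in\pi_{\hat k}$.
5. The second group gives another estimate $\hat\theta'$ of $\theta$. The third uses $V=\hat f_1(X)Y$ and gives an estimate $\hat\zeta$. Let $S$ be the set of cells of $\pi_{\hat k}$ on which $\tilde f$ and $\hat f_1$ differ somewhere. Return $\hat f_2=\tilde f$ if
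$$\frac12\sum_{B\in S}\big(\tilde f(B)\hat\theta'_B-\hat\zeta_B\big)>\bar\sigma\tau\sqrt{|S|},$$
and return $\hat f_2=\hat f_1$ otherwise.

### 5.2 Convergence Rate

**Theorem 3.** *This protocol is $\varepsilon$-LDP, has two rounds, and queries each user at most once. There is a constant $C$ such that, for all $n_P$, $n_Q$, $\varepsilon$, all $\vartheta\in\Theta$ and all $(\mathrm P,\mathrm Q)\in\mathcal F_\vartheta$,*

$$\mathcal E(\hat f_2)\le C\,r_2^{\alpha(1+\beta)}$$

*with probability at least $1-Cr_2^{Kd}$. The same bound holds in expectation.*

By Theorem 1(i), neither further rounds of sequential interaction nor knowledge of the exponents can improve this rate when $\alpha\beta\le1$.

## 6. Conclusion and Discussions

Adaptation replaces $N$ by $N/\log(e+N)$ in one round and costs only a constant in two. Under posterior drift, a public sample that is polynomially too weak to improve the rate cannot substitute for the first round.

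The upper bounds require $\alpha\beta<d$, and the lower bounds require $\alpha\beta\le1$. Among exponents that allow a non-constant Bayes rule, this omits only $d=\alpha\beta=1$, where we do not determine the exact adaptive rate. Theorem 1(ii) uses the freedom that Assumption 3 leaves in $|g_Q|$, so it does not address the special case $\mathrm Q=\mathrm P$. The constants, especially those of Section 5, were chosen to simplify the proofs, and we make no empirical claims.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

In this subsection $\mu$ is uniform, $\langle\cdot,\cdot\rangle$ is the inner product of $L_2(\mathcal X)$, and $\psi=N/n_P$.

**Lemma 1 (Information in one message).** *Let $\mathrm R$ be $\varepsilon$-LDP, and let $\mathsf m$ be its output law when the input is uniform on $\mathcal X\times\{-1,1\}$. Write the $\mathsf m$-density of $\mathrm R(\cdot\mid x,y)$ at $z$ as $\mathsf e_z(x)+y\,\mathsf o_z(x)$. Then $\int\mathsf o_z(x)^2\,\mathsf m(dz)\le\psi$ for every $x$. For regression functions with $|g|,|g'|\le1/2$, the two output laws satisfy*

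$$\mathrm{KL}\le2\int\langle\mathsf o_z,g-g'\rangle^2\,\mathsf m(dz)\le2\psi\|g-g'\|_1^2 .$$

*Proof.* Privacy gives $\mathsf e_z\le e^\varepsilon$ and $|\mathsf o_z|\le\tanh(\varepsilon/2)\,\mathsf e_z$. Since $\int\mathsf e_z(x)\,\mathsf m(dz)=1$, the first integral is at most $e^\varepsilon\tanh^2(\varepsilon/2)\le\psi$.

We also have $\int\mathsf e_z(x)\,dx=1$. So the output density under $g$ is $1+\langle\mathsf o_z,g\rangle\ge1/2$. Bounding KL by $\chi^2$ gives the first displayed inequality, and Minkowski's inequality gives the second. ∎

**The hypotheses.** Choose $c_0\le1/2$ with $C_Sc_0^{\gamma_-}\le1/2$ and $2c_0(1\vee\beta^{-1})\le c_L$, omitting $\beta^{-1}$ if $\beta=0$. We require $C_M\ge10d\,c_0^{-\beta}$.

Let $k$ be a positive multiple of $d$, so that the cells of $\pi_k$ are cubes of side $h=2^{-k/d}$. Let $w$ be the smallest power of two with $w\ge1\wedge2h^{\alpha\beta}$. Then $2h\vee h^{\alpha\beta}\le w\le4h^{\alpha\beta}$. A *slab* is a set

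$$\Sigma=[iw,(i+1)w]\times[0,1]^{d-1}\subseteq\mathcal X,\qquad i\text{ an integer}.$$

Up to boundaries, it is a union of cells of $\pi_{k-1}$. If $\beta=0$, then $\Sigma=\mathcal X$. Given signs $s_B$, define

$$g(x)=\begin{cases}c_0\,s_B\operatorname{dist}(x,\partial B)^\alpha,&x\in B\in\pi_k,\ B\subseteq\Sigma,\\ c_0\operatorname{dist}(x,\Sigma)^{1/\beta},&x\notin\Sigma .\end{cases}\tag{2}$$

Since $\alpha\le1/\beta$, each piece is $\alpha$-Hölder with constant $c_L/2$. The pieces vanish where they meet, so Assumption 1 holds. For $\beta>0$, the inequality $1\wedge u\le u^{\alpha\beta}$ gives

$$\mu(|g|\le t)\le2dw\Big(1\wedge\frac{(t/c_0)^{1/\alpha}}h\Big)+2(t/c_0)^\beta\le10d\,(t/c_0)^\beta .$$

Thus Assumption 2 holds. For $\beta=0$ it is trivial.

**Proof of (i).** Choose $h\in(c_1r_2/2,\ c_1r_2]$ for a small constant $c_1$, and fix a slab. Put $g_Q=s_BC_S(c_0h^\alpha)^\gamma$ on each $B\subseteq\Sigma$, and $g_Q=1/2$ elsewhere. Assumption 3 holds.

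Change one sign. By the chain rule, data processing and Lemma 1, the KL divergence between the two laws of all observations is at most

$$C\,n_Qh^{2\gamma\alpha+d}+C\big(n_Ph^{2\alpha+d}\wedge Nh^{2\alpha+2d}\big)\le2Cc_1 .$$

For small $c_1$, their total variation distance is at most $1/2$. There are $wh^{-d}$ signs, and $\int_B|g|\asymp h^{\alpha+d}$ for each. Assouad's lemma gives risk $\gtrsim wh^\alpha\gtrsim r_2^{\alpha(1+\beta)}$. ∎

For (ii), we need to know that different depths share the information in a message. To each positive multiple $k$ of $d$ in a finite set $\mathcal K$, attach an exponent $\alpha_k\in[\alpha_-,1]$. For $A\in\pi_{k-1}$ with children $B,B'$, define

$$\phi_A=\phi^B-\phi^{B'},\qquad\phi^B(x)=\big(2^{k/d}\operatorname{dist}(x,\partial B)\big)^{\alpha_k}\mathbf 1\{x\in B\}.$$

**Lemma 2 (Bessel inequality).** *For every $v\in L_2(\mathcal X)$,*

$$\sum_{k\in\mathcal K}\sum_{A\in\pi_{k-1}}\langle v,\phi_A\rangle^2/|A|\lesssim\|v\|_2^2 .$$

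*Proof.* Let $\Pi_i$ average over the cells of $\pi_i$, and put $\nabla_i=\Pi_{i+1}-\Pi_i$. Since $\phi_A$ has mean zero on $A$, we have $\phi_A=\sum_{i\ge k-1}\nabla_i\phi_A$. Each term is supported in $A$. Hölder continuity gives $\|\nabla_i\phi_A\|_\infty\lesssim2^{-(i-k)\alpha_-/d}$. By Cauchy–Schwarz,

$$\langle v,\phi_A\rangle^2\lesssim|A|\sum_{i\ge k-1}2^{-(i-k)\alpha_-/d}\int_A(\nabla_iv)^2 .$$

Sum over $A$ and $k$, and use $\sum_i\|\nabla_iv\|_2^2\le\|v\|_2^2$. ∎

**Proof of (ii).** Put $q=\lceil6/\delta\rceil$. We choose a small $\iota>0$, then a small $c_2>0$, and finally a large $N_0$.

*Step 1: the depths.* Let $\tilde N=N/(c_2\Lambda)$. Define $t_k$ and $\alpha_k$ by

$$t_k=2^{-k\alpha_k/d}=2^k\tilde N^{-1/2},\qquad\text{so that}\qquad t_k=\tilde N^{-\alpha_k/(2\alpha_k+2d)} .$$

Let $k_*$ be the least positive multiple of $d$ with $\alpha_{k_*}\le\alpha_+$. Put $T=\lfloor\iota\log N\rfloor$ and $\mathcal K=\{k_*+di:0\le i<T\}$. For small $\iota$ and large $N$, we have $\alpha_k\in[\alpha_-,\alpha_+]$ and $2^k\le\sqrt N$ for all $k\in\mathcal K$.

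Let $w_k$ be the slab width for depth $k$ and exponent $\alpha_k$. Put

$$\Omega=\big[0,\max_{k\in\mathcal K}w_k\big]\times[0,1]^{d-1}.$$

For every $k\in\mathcal K$, the set $\Omega$ is tiled by slabs of width $w_k$. Every function (2) built from one of these slabs satisfies $|g|\le C\,2^{dT}t_{k_*}$ on $\Omega$. Put $u=C_S(C\,2^{dT}t_{k_*})^\gamma$.

*Step 2: the priors.* Let $I\sim\mathrm{Bin}(q+1,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $2I-1$ given that $I$ is odd and even, respectively. Their first $q$ moments agree, because the $(q+1)$-th finite difference annihilates polynomials of degree at most $q$. Both laws live on $\{1\le|\xi|\le2q+1\}$. The law $\nu_0$ has no negative values, while $\nu_1$ gives them mass $2^{-q}$.

Attach an independent multiplier $\xi_B$ to each cell $B\subseteq\Omega$ whose depth is in $\mathcal K$. Define

$$g_Q(x)=u\prod_{B\ni x}\xi_B\quad\text{on }\Omega,\qquad g_Q=1/2\quad\text{elsewhere}.$$

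Under the *reference prior*, every multiplier has law $\nu_0$. Under the *prior $(k,\Sigma)$*, the multipliers of the depth-$k$ cells in the slab $\Sigma\subseteq\Omega$ have law $\nu_1$ instead. In that case $g$ is given by (2), with exponent $\alpha_k$ and $s_B=\operatorname{sign}\xi_B$.

Put $\bar u=u(2q+1)^T$ and $\chi=n_Q\bar u^22^{-k_*}$. The hypothesis on $n_Q$ gives

$$\chi\le N^{-\delta+o(1)}\big(2^{\gamma d}(2q+1)\big)^{2T}.$$

For small $\iota$ and large $N$, we therefore have $\chi\le N^{-\delta/2}$, and likewise $\bar u\le1/2$. It follows that the prior $(k,\Sigma)$ is supported on $\mathcal F_{(\alpha_k,\beta,\gamma)}$.

*Step 3: the public data do not reveal $(k,\Sigma)$.* Condition on the public features and on all multipliers except those of the depth-$k$ cells in $\Sigma$. The labels in different such cells are then independent.

Consider one such cell $B$, containing $n_B$ public points. With respect to the uniform law, its labels have density $\mathbb E\prod_i(1+\xi_Ba_iy_i)$, where $(2q+1)|a_i|\le\bar u$. Expand this density in the orthonormal monomials in the $y_i$. Under $\nu_0$ and $\nu_1$, the coefficients of degree $j\le q$ agree. Those of degree $j>q$ differ by at most $2\bar u^j$.

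Since $\mathbb E\binom{n_B}j\le(n_Q2^{-k})^j/j!$, the expected total variation distance for this cell is at most

$$\Big(\mathbb E\sum_{j>q}\binom{n_B}j\bar u^{2j}\Big)^{1/2}\le\Big(\sum_{j>q}\frac{\chi^j}{j!}\Big)^{1/2}\le\chi^{q/2}\le N^{-3/2}.$$

There are at most $\sqrt N$ cells. So the laws of $D^Q$ under the reference prior and the prior $(k,\Sigma)$ are within $1/N$ in total variation.

*Step 4: a depth with little information.* Given $D^Q$ and the seed, let $\mathsf o_{i,z}$ and $\mathsf m_i$ correspond to the channel of user $i$. For $k\in\mathcal K$ and $A\in\pi_{k-1}$ with $A\subseteq\Omega$, put

$$v_A=\frac1{N|A|^2}\sum_{i=1}^{n_P}\int\langle\mathsf o_{i,z},\phi_A\rangle^2\,\mathsf m_i(dz).$$

Lemma 1 gives $v_A\le1$. Applying Lemma 2 to $\mathsf o_{i,z}\mathbf 1_\Omega$, and then Lemma 1, gives

$$\sum_{k\in\mathcal K}\ \sum_{A\in\pi_{k-1},\,A\subseteq\Omega}|A|\,v_A\lesssim|\Omega| .$$

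Take expectations under the reference prior. There are a non-random depth $k$ and slab $\Sigma$ such that the average of $v_A$ over the cells $A\in\pi_{k-1}$ in $\Sigma$ has expectation $\lesssim1/T$. By Step 3, the same bound holds under the prior $(k,\Sigma)$. We use this prior from now on.

*Step 5: the risk.* For $A\in\pi_{k-1}$ in $\Sigma$, obtain $\xi^A$ from $\xi$ by exchanging the multipliers of the two children of $A$. This exchange preserves the prior. It changes $g_Q$ only on $A$, by at most $2\bar u$. It changes $g$ by $0$ or by $\pm2c_0t_k\phi_A$.

Let $\mathrm{TV}_A$ be the total variation distance between the laws of all observations under $\xi$ and $\xi^A$. Compare first the public data, and then the messages given the public data and the seed. Pinsker's inequality, Lemma 1 and Jensen's inequality give

$$\mathbb E\,\mathrm{TV}_A\lesssim\sqrt\chi+\big(Nt_k^24^{-k}\,\mathbb Ev_A\big)^{1/2}=\sqrt\chi+(c_2\Lambda\,\mathbb Ev_A)^{1/2}.$$

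By Step 4, the average over $A$ is $\lesssim\sqrt\chi+\sqrt{c_2/\iota}$. For small $c_2$ and large $N$, this average is at most $2^{-q-1}$.

With probability at least $2^{-q}$, exactly one child of $A$ has a negative multiplier. The exchange then replaces $g$ by $-g$ on $A$. In that case, the expected losses on $A$ under $\xi$ and $\xi^A$ add up to at least $(1-\mathrm{TV}_A)\int_A|g|$. The Bayes loss on $A$ is therefore at least

$$\tfrac12\big(2^{-q}-\mathbb E\,\mathrm{TV}_A\big)\int_A|g| .$$

The integral is the same for all $A$ and has order $t_k|A|$. Summing over $A$ gives Bayes risk $\gtrsim t_kw_k\ge t_k^{1+\beta}$. This proves (ii) with $\alpha=\alpha_k$. ∎

**Proof of (iii).** For bounded $N$ we have $r_1\asymp r_2$, and (i) applies. If $n_Q\ge N^{(2\gamma_-\alpha_++d)/(2\alpha_++2d)}$, then $r_1=r_2$ at $(\alpha_+,\beta,\gamma_-)$, and (i) applies again.

Otherwise, (ii) applies with $\gamma=\gamma_+$ and $\delta=(\gamma_+-\gamma_-)\alpha_+/(\alpha_++d)$. At the resulting $\alpha$, combine (i) and (ii) using $r_1\le r_2\vee(N/\Lambda)^{-1/(2\alpha+2d)}$. ∎

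### A.2 Proof of Theorem 2

From now on $t_k=2^{-k\alpha/d}$, and constants are uniform over $\Theta$. Note that $t_k^\beta=2^{(b-1)k}$ and $\alpha(1+\beta)\le2d$.

The oscillation of $g$ on a cell of $\pi_k$ is at most $C_0t_k$, where $C_0=2\sqrt d\,c_L$. Assumptions 1 and 2 therefore give

$$\big|\{B\in\pi_k:\ \textstyle\inf_B|g|\le ut_k\}\big|\lesssim u^\beta2^{bk}\qquad(u\ge1).\tag{3}$$

Let $\Lambda_\ell=1$ if $\ell\le k_0$, and $\Lambda_\ell=\Lambda$ otherwise. Call a depth $\ell$ *resolvable* if one of the following conditions holds:

- (Q) $\ n_Q2^{-\ell}t_\ell^{2\gamma}\ge1/3$.
- (P) $\ n_P2^{-\ell}t_\ell^2\ge1/3$ and $N4^{-\ell}t_\ell^2\ge\Lambda_\ell/3$.

We prove the following statement, which is also needed for Theorem 3.

**Proposition 2.** *Let $\ell$ be resolvable. With probability at least $1-C2^{-(K+1)\ell}$, there is a union $F$ of cells of $\pi_\ell$ such that $\hat f_1=f^*$ outside $F$ and*

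$$\omega(F):=\int_F(|g|\vee t_\ell)\,d\mu\le Ct_\ell^{1+\beta}.$$

For bounded $\ell$ we can take $F=\mathcal X$, so assume that $\ell$ exceeds a large constant. Then $\ell<L$, and (P) implies $\ell\le k_1$.

Let $\mathcal G$ be the $\sigma$-field generated by all features and all absolute values $|Z_{iB}|$. Given $\mathcal G$, the votes are independent signs. A public vote has mean $g_Q(X)$, a genuine vote has mean $g(X)\tanh(\varepsilon/2)$, and a decoy has mean zero. Hoeffding's inequality gives, for $s=\pm1$ and $u>0$,

$$\mathbb P\big(sz_B\le\mathbb E[sz_B\mid\mathcal G]-u\ \big|\ \mathcal G\big)\le e^{-u^2/4}.\tag{4}$$

The scores and evidences of a cell and of its descendants use only votes located in that cell. They are therefore conditionally independent across disjoint cells.

**Lemma 3 (Signal strength).** *There is a $\mathcal G$-measurable event of probability at least $1-C2^{-(K+1)\ell}$ on which the following holds. If a cell $A$ has depth at most $\ell$ and $sg\ge t\ge C_0t_\ell$ on $A$, then*

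$$\mathbb E[sz_A\mid\mathcal G]\gtrsim(t/t_\ell)^{\gamma\wedge1}.$$

*Proof.* Both terms of $sz_A$ have nonnegative conditional mean, so it suffices to bound one of them. Let $A\in\pi_k$.

Under (Q), Chernoff's bound shows that $A$ contains at least $ct_\ell^{-2\gamma}$ public points, except with probability $\exp(-ct_\ell^{-2\gamma})$. The public term then has conditional mean $\gtrsim(t/t_\ell)^\gamma$.

Under (P), let $n'$ be the number of users assigned to $\mathrm M_{k\vee k_0}$. Put $\lambda_k=2^{-k}$ if $k\le k_0$, and $\lambda_k=e^{-\varepsilon}$ otherwise, so that $\lambda_k\ge2^{-k}$. The number of genuine votes in $A$ is binomial with mean $\asymp n'2^{-k}$. The number of decoy votes is dominated by a binomial with mean at most $4n'\lambda_k$.

Except with probability $3\exp(-cn'2^{-k})$, there are thus $\gtrsim n'2^{-k}$ genuine votes and $\lesssim n'\lambda_k$ private votes in total. Since $\tanh(\varepsilon/2)\ge\rho$, the private term has conditional mean

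$$\gtrsim t\sqrt{I_k},\qquad I_k=n'\rho^24^{-k}/\lambda_k\le n'2^{-k}.$$

For $k>k_0$, we have $I_k\gtrsim N4^{-k}/\Lambda$. For $k\le k_0$, we have $I_k\gtrsim n_P\rho^22^{-k}$. The latter is $\gtrsim n_P2^{-k}$ if $\varepsilon\ge1$, and $\gtrsim N4^{-k}$ if $\varepsilon<1$. In every case, (P) gives $I_k\gtrsim t_\ell^{-2}$.

Each exceptional probability is at most $3\exp(-c2^{c\ell})$. A union bound over fewer than $2^{\ell+1}$ cells completes the proof. ∎

**Lemma 4 (False evidence).** *If $sg>0$ on a cell $B$, then $\mathbb E[\exp(W^{-s}(B)_+/8)\mid\mathcal G]\le2$.*

*Proof.* We have $\mathbb E[sz_B\mid\mathcal G]\ge0$. Integrating (4) gives $\mathbb E[\exp((-sz_B)_+^2/8)\mid\mathcal G]\le2$. Now use induction upwards from depth $L$. By (1) and the conditional independence of the two children, the expectation in the lemma is at most $1+e^{-\kappa/8}(2+2\cdot2)\le2$. ∎

**Proof of Proposition 2.** Call $B\in\pi_k$ *clear* if $\sup_B|g|>2C_0t_k$. On a clear cell, $g$ has constant sign and $|g|\ge C_0t_k$. Let $\mathcal W_k$ be the set of clear cells of depth $k$ that have no clear proper ancestor. The cells of $\bigcup_k\mathcal W_k$ are disjoint, and $|g|\asymp t_k$ on those of $\mathcal W_k$. By (3), both $|\mathcal W_k|$ and the number of unclear cells at depth $k$ are at most $C_12^{bk}$ for a constant $C_1$.

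We work conditionally on $\mathcal G$, on the event of Lemma 3. Let $B\in\mathcal W_{\ell-j}$ have sign $s$. Every cell $A\subseteq B$ of depth at most $\ell$ satisfies

$$\mathbb E[sz_A\mid\mathcal G]\ge2u_j,\qquad u_j=c\,2^{j\alpha(\gamma\wedge1)/d}.$$

Choose a constant $j_1$ such that $u_j^2>\kappa$ for all $j\ge j_1$. Define three sets.

- $F_0$ is the union of the unclear cells at depth $\ell-j_1$.
- For $j\ge j_1$, let $B\in\mathcal W_{\ell-j}$ have sign $s$. Let $A\in\pi_\ell$ lie in $B$, with path $B=A_0\supset\dots\supset A_j=A$. Call $A$ *unlucky* if $sz_{A_i}\le u_j$ for some $i$, or if $W^{-s}(A_i)>0$ for all $i$. Let $F_1$ be the union of the unlucky cells.
- Call such a cell $B$ *overruled* if $sz_B>u_j$ and the descent stops at a proper ancestor of $B$ with label $-s$. Let $F_2$ be the union of the overruled cells.

Put $F=F_0\cup F_1\cup F_2$. A point outside $F$ lies in cells $A\subseteq B$ as above. Along their path, every cell has $W^s>0$ and some cell has $W^{-s}\le0$. If the descent reaches $B$, it therefore stops on this path with label $s$. If it stops earlier, the label is again $s$, because $B$ is not overruled. Thus $\hat f_1=f^*$ outside $F$.

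Assumption 2 gives $\omega(F_0)\lesssim t_\ell^{1+\beta}$. We also have

$$\omega\big(\textstyle\bigcup\mathcal W_{\ell-j}\big)\lesssim t_{\ell-j}^{1+\beta}\le4^jt_\ell^{1+\beta}.\tag{5}$$

*Bounding $F_1$.* Suppose that $sz_{A_i}>u_j$ and $W^{-s}(A_i)>0$ along the whole path. Let $A_i'$ be the sibling of $A_i$. For $i<j$, the recursion (1) reads

$$W^{-s}(A_i)=-\kappa+W^{-s}(A_{i+1})+W^{-s}(A_{i+1}')_+ .$$

Summing over $i$ gives

$$j\kappa<W^{-s}(A_j)_++\sum_{i=1}^jW^{-s}(A_i')_+ .$$

The $j+1$ cells on the right are disjoint. By Lemma 4 and Markov's inequality, this event has probability at most $2^{j+1}e^{-j\kappa/8}$. Together with (4), we obtain

$$\mathbb P(A\text{ is unlucky}\mid\mathcal G)\le(j+1)e^{-u_j^2/4}+2^{j+1}e^{-j\kappa/8}\lesssim2^{-Dj},$$

where $D=\kappa/(8\log2)-1\ge4(K+2)/b$.

By a union bound over $\pi_\ell$, no cell with $j>b\ell/4$ is unlucky, except with probability $C2^{-(K+1)\ell}$. For $j\le b\ell/4$, the variables $\omega(F_1\cap B)$, $B\in\mathcal W_{\ell-j}$, are conditionally independent across all $B$ and $j$. Each is at most

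$$C4^jt_\ell2^{-\ell}\le C2^{-b\ell/2}t_\ell^{1+\beta}.$$

By (5), their means add up to at most $C\sum_j4^j2^{-Dj}t_\ell^{1+\beta}\lesssim t_\ell^{1+\beta}$. Chernoff's bound shows that their sum is $\lesssim t_\ell^{1+\beta}$, except with probability $\exp(-2^{b\ell/2})$.

*Bounding $F_2$.* Fix $j\ge j_1$ and $k=\ell-j$. Suppose that $m\ge1$ cells of $\mathcal W_k$ are overruled. Group them by the ancestor $U$ at which the descent stops. Let $T_U$ be the union of the paths from $U$ to its $m_U$ overruled cells.

These cells share a sign $s$, opposite to the label of $U$. The stopping rule gives $W^s(U)\le0$. Applying (1) along $T_U$ gives $W^s(U)\ge m_Uu_j^2-\kappa|T_U|$.

The trees $T_U$ are disjoint, and their nodes of depth less than $k$ are unclear. Together they have at most $m\wedge C_12^{bi}$ nodes at each depth $i\le k$. Since $b$ is bounded away from zero,

$$m\,u_j^2\le\kappa\sum_{i\le k}\big(m\wedge C_12^{bi}\big)\lesssim m\Big(1+\log\frac{C_12^{bk}}m\Big).$$

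Hence $m\lesssim2^{bk}e^{-cu_j^2}$. It follows that

$$\omega(F_2)\lesssim\sum_j4^je^{-cu_j^2}\,t_\ell^{1+\beta}\lesssim t_\ell^{1+\beta}.\qquad∎$$

**Proof of Theorem 2.** Privacy follows from Proposition 1. The risk bound is trivial if $r_1=1$. Otherwise, the largest $\ell$ with $2^{-\ell/d}\ge r_1$ is resolvable, and Proposition 2 gives the high-probability bound. The bound in expectation follows because $\mathcal E\le1$ and $Kd\ge\alpha(1+\beta)$. ∎

### A.3 Proof of Theorem 3

Each user applies some $\mathrm M_k$ at most once, so privacy follows from Proposition 1. In this subsection, inner products are Euclidean.

**Lemma 5 (Privatized error).** *Suppose $J\ge1$ and $k\ge k_0$. Let $\hat\eta$ be the estimate of $\eta=(\mathbb E[V\mathbf 1\{X\in B\}])_{B\in\pi_k}$ from a group of $n'$ users, and put $\sigma'=\sigma n_P/n'$. For every fixed vector $a$ with $\|a\|_\infty\le1$,*

$$\mathbb E\exp\big(\langle a,\hat\eta-\eta\rangle/\sigma'\big)\le\exp(C\|a\|_2^2).$$

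*Consequently, for every fixed vector $a$, we have $|\langle a,\hat\eta-\eta\rangle|\le\sigma'\tau\|a\|_2$ except with probability $Ce^{-\tau}$.*

*Proof.* Since $J\ge1$, we have $e^{2\varepsilon}\le4^{k_0}\le N\le n_Pe^\varepsilon$. Hence

$$\lambda:=(n'\rho\sigma')^{-1}=2\sqrt{e^\varepsilon/n_P}\le2 .$$

Consider $\mathbb E\exp(\lambda\langle a,Z\rangle)$ for one user. Given the input, the decoys contribute a factor of at most $\exp(Ce^{-\varepsilon}\lambda^2\|a\|_2^2)$. Averaged over the input, the genuine entry contributes at most

$$1+\lambda\rho\langle a,\eta\rangle+C\lambda^22^{-k}\|a\|_2^2 .$$

Multiply over the users, and use $2^{-k}\le e^{-\varepsilon}$ and $n'\lambda^2e^{-\varepsilon}\le4$. This proves the first claim. The second follows from Markov's inequality applied with $\pm a/\|a\|_2$. ∎

**Reduction.** Let $\ell$ be the largest integer with $2^{-\ell/d}\ge r_2$. We may assume that $\ell$ exceeds a large constant. Then at least one of the following holds:

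- (Q′) $\ n_Q2^{-\ell}t_\ell^{2\gamma}\ge1$.
- (P′) $\ n_P2^{-\ell}t_\ell^2\ge1$ and $N4^{-\ell}t_\ell^2\ge1$.

In either case $2^\ell\le M$. So $M^{O(1)}$ events of probability $Ce^{-\tau}$ have total probability $\lesssim2^{-K\ell}$. We call such a union *negligible*.

Given $\hat f_1$, $\hat k$ and $\tilde f$, the statistic in Step 5 has mean $\mathcal E(\hat f_1)-\mathcal E(\tilde f)$. By Lemma 5, it deviates from its mean by at most $\bar\sigma\tau\sqrt{|S|}$, outside a negligible event. Whenever round two is run, it follows that

$$\mathcal E(\hat f_2)\le\min\Big\{\mathcal E(\hat f_1),\ \ \mathcal E(\tilde f)+2\bar\sigma\tau\sqrt{|S|}\Big\}.\tag{6}$$

If (Q′) holds, or if (P′) holds with $\ell\le k_0$, then $\ell$ is resolvable for the sample used in Step 1. Proposition 2 and (6) then prove the theorem.

Assume from now on that (Q′) fails and $\ell>k_0$. At depths greater than $k_0$, the second inequality in (P′) implies the first, because $N\le n_Pe^\varepsilon$. By maximality of $\ell$, the second inequality fails at $\ell+1$. Therefore

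$$k_0<\ell\le k_1,\qquad\sigma\asymp2^{-\ell}t_\ell,\qquad\sigma2^{b\ell}\asymp t_\ell^{1+\beta},\qquad\log M\asymp\ell .\tag{7}$$

In particular, $\tau\asymp\ell^2$, $p\asymp\sqrt\ell$, $J\lesssim\ell$ and $\log G=O(\sqrt\ell\log\ell)$. Since $n_P\ge2^\ell$, all groups are nonempty and $\bar\sigma\asymp\sigma$. The groups in Step 2 have $\sigma'\le\sigma\tau$.

Let $g_k$ be the function equal to $\theta_B/\mu_B$ on each $B\in\pi_k$.

**Lemma 6 (Approximation error).** *Outside a negligible event, $\hat k\le\ell+C$ and $\mathcal E(\operatorname{sign}g_{\hat k})\lesssim t_\ell^{1+\beta}$.*

*Proof.* Fix $k_0<k\le k_1$. For $A\in\pi_{k-1}$ with children $B,B'$, put $\Delta_A=2^k(\theta_B\mu_{B'}-\theta_{B'}\mu_B)/\sigma$. By Assumption 1 and (7), on $A$ we have

$$|g_k-g_{k-1}|\le\Big|\frac{\theta_B}{\mu_B}-\frac{\theta_{B'}}{\mu_{B'}}\Big|\asymp2^{k-\ell}t_\ell|\Delta_A|.\tag{8}$$

*Accuracy of the test.* Dropping the index $i$, we can write

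$$
\begin{aligned}
\sigma(\hat\Delta_A-\Delta_A)={}&2^k\big[\hat\mu_{B'}(\hat\theta_B-\theta_B)-\hat\mu_B(\hat\theta_{B'}-\theta_{B'})\big]\\
&+2^k\big[\theta_B(\hat\mu_{B'}-\mu_{B'})-\theta_{B'}(\hat\mu_B-\mu_B)\big].
\end{aligned}
$$

We have $2^k|\theta_B|\le\overline c$. Since $2^k\sigma\le1$, Lemma 5 gives $2^k|\hat\mu_B|\le\overline c+\tau^2$ for all $B$, outside a negligible event. Apply Lemma 5 to the first bracket conditionally on $\hat\mu$, and to the second directly. For any vector $a$ independent of the two groups with index $i$, we get

$$|\langle a,\hat\Delta^{(i)}-\Delta\rangle|\le C\tau^4\|a\|_2\le H\|a\|_2\tag{9}$$

outside a negligible event. We apply (9), for all $k$, $i$ and $m$, to the coordinate vectors and to the vectors

$$a_A=\mathbf 1\{A\in S_m\}\,\Delta_A^{p-i}\prod_{i'<i}\hat\Delta_A^{(i')}.$$

These are $M^{O(1)}$ applications in total.

The coordinate vectors give $|\hat\Delta_A^{(i)}-\Delta_A|\le H$. If $\max_A|\Delta_A|\le3H$, then telescoping the product gives

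$$\Big|\sum_{A\in S_m}\Big(\prod_{i=1}^p\hat\Delta_A^{(i)}-\Delta_A^p\Big)\Big|\le pH(4H)^{p-1}\sqrt m\le G\sqrt m .$$

Two conclusions follow. First, a depth with $\max_A|\Delta_A|\le1$ is inactive. Second, every inactive depth satisfies

$$\max_A|\Delta_A|\le3H,\qquad\sum_{A\in S_m}\Delta_A^p\le m+2G\sqrt m\le2m+G^2\quad\text{for all }m.\tag{10}$$

For $k\ge\ell$, Hölder continuity and (8) give $|\Delta_A|\lesssim2^{\ell-k}$. The first conclusion then yields $\hat k\le\ell+C$.

*The bias at depth $\hat k$.* The classifier $\operatorname{sign}g_{\hat k}$ errs only on

$$\mathcal X_0=\{|g|\le|g-g_{\hat k}|\}.$$

If $\hat k\ge\ell$, then $|g|\le C_0t_\ell$ on $\mathcal X_0$, and Assumption 2 gives the claim.

Suppose that $\hat k<\ell$ and $\mathcal X_0$ is nonempty. All depths in $(\hat k,\ell]$ are inactive. By (8) and (10),

$$\|g-g_k\|_\infty\lesssim Ht_\ell\qquad(\hat k\le k\le\ell).$$

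In particular, $|g|\lesssim Ht_\ell$ on $\mathcal X_0$.

Fix $k\in(\hat k,\ell]$. By the last display and Lemma 5, outside a negligible event,

$$|\tilde\theta_A/\mu(A)-g(x)|\lesssim Ht_\ell\qquad\text{for all }x\in A\in\pi_{k-1}.$$

So every cell of $\pi_{k-1}$ that meets $\mathcal X_0$ belongs to $\{A:2^k|\tilde\theta_A|\le CHt_\ell\}$. This set equals $S_m$ for some $m$. On its cells $|g|\lesssim Ht_\ell$, so Assumption 2 gives $m\lesssim2^k(Ht_\ell)^\beta$.

Call $A\in S_m$ *exceptional* if $|\Delta_A|>2^{1+(\ell-k)/2}$. Since $p$ is even and at least $4$, (10) bounds the total mass of the exceptional cells at all these depths by

$$C\sum_{k\le\ell}2^{-p-p(\ell-k)/2}\big((Ht_\ell)^\beta+G^22^{-k}\big)\lesssim2^{-p}\big(H^\beta+G^22^{-b\ell}\big)t_\ell^\beta\lesssim t_\ell^\beta/H .$$

The last step uses the orders of $p$, $\tau$ and $G$ stated after (7). The part of $\mathcal X_0$ in exceptional cells thus contributes $\lesssim t_\ell^{1+\beta}$ to the excess risk.

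At every other point of $\mathcal X_0$, (8) gives

$$|g|\le|g-g_{\hat k}|\lesssim t_\ell+\sum_{k\le\ell}2^{(k-\ell)/2}t_\ell\lesssim t_\ell .$$

Assumption 2 completes the proof. ∎

**Lemma 7 (Estimation error).** *Condition on round one, and suppose that $\hat k\le\ell+C$. With probability at least $1-\exp(-2^{b\ell})$,*

$$\mathcal E(\tilde f)-\mathcal E(\operatorname{sign}g_{\hat k})\lesssim t_\ell^{1+\beta}.$$

*Proof.* Continuity of $g$ gives $\inf_B|g|\le|\theta_B|/\mu_B$. By (7), we have $2^{\hat k}\sigma\lesssim t_{\hat k}$. Hence (3) yields

$$\big|\{B\in\pi_{\hat k}:|\theta_B|\le u\bar\sigma\}\big|\lesssim u^\beta2^{b\ell}\qquad(u\ge1).\tag{11}$$

Call $B$ *wrong* if $\operatorname{sign}\hat\theta_B\ne\operatorname{sign}\theta_B$. The difference in the lemma equals $\Xi=\sum_{B\text{ wrong}}|\theta_B|$.

For a fixed set $\mathcal D$ of cells, apply Lemma 5 with $a_B=-\operatorname{sign}(\theta_B)\mathbf 1\{B\in\mathcal D\}$. All cells of $\mathcal D$ are wrong with probability at most $\exp\big(C|\mathcal D|-\sum_{B\in\mathcal D}|\theta_B|/\bar\sigma\big)$. Summing over $\mathcal D$ and using (11),

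$$\mathbb Ee^{\Xi/(2\bar\sigma)}\le\prod_B\Big(1+e^{C-|\theta_B|/(2\bar\sigma)}\Big)\le\exp(C'2^{b\ell}).$$

Markov's inequality and (7) give the claim. ∎

**Completion of the proof.** Lemmas 6 and 7 give $\mathcal E(\tilde f)\lesssim t_\ell^{1+\beta}$. In view of (6), it remains to bound $|S|$.

The depth $\ell'=\ell-\lceil\log_2\Lambda\rceil$ is resolvable for the sample used in Step 1. Since $\Lambda\asymp\ell$, Proposition 2 at this depth fails with probability at most $C2^{-(K+1)\ell'}\lesssim2^{-K\ell}$. It provides a union $F$ of cells of $\pi_{\ell'}$, outside which $\hat f_1=f^*$, with

$$\mu(F)\lesssim t_{\ell'}^\beta\lesssim\Lambda t_\ell^\beta .$$

Every cell of $S$ meets $F$, is unclear, or is wrong. We count the three kinds.

- Since $\hat k\le\ell+C$, at most $C2^\ell\mu(F)\lesssim\Lambda2^{b\ell}$ cells of $\pi_{\hat k}$ meet $F$.
- By (3), at most $C2^{b\ell}$ cells are unclear.
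- Outside a negligible event, Lemma 5 shows that every wrong cell has $|\theta_B|\le\bar\sigma\tau$. By (11), there are at most $C\tau^\beta2^{b\ell}$ such cells.

Thus $|S|\le\ell^{C}2^{b\ell}$, and

$$\bar\sigma\tau\sqrt{|S|}\lesssim\sigma\,\ell^{C}2^{b\ell/2}\lesssim\sigma2^{b\ell}\asymp t_\ell^{1+\beta}.$$

By (6), we have $\mathcal E(\hat f_2)\lesssim t_\ell^{1+\beta}\asymp r_2^{\alpha(1+\beta)}$, except with probability $\lesssim2^{-K\ell}\asymp r_2^{Kd}$. The bound in expectation follows as in Theorem 2. ∎
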